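# Finding the Sparsest Solution of the Linear Complementarity Problem with Z-Matrix in Subcubic Bit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a feasible linear complementarity problem (LCP) with an $n\times n$ Z-matrix and integer data of at most $L$ bits, where $L\ge\log_2 n$. Let $\mu$ be the number of non-zero entries of its sparsest solution. The elimination method of Li, Huang and Dai finds this solution with a cubic number of arithmetic operations, but on numbers of order $\mu L$ bits. We give a Las Vegas method that finds the exact solution in $\widetilde O(n^2\mu^{0.938}L^{5/4})$ expected bit operations. For polylogarithmic $L$ this is $\widetilde O(n^{2.938})$, which can be less than the total length of the iterates of the elimination method. A deterministic variant uses $\widetilde O((n\mu^2+n^{1/2}\mu^{2.626})L)$ bit operations. No assumption on symmetry, conditioning or nondegeneracy is made. The numerical exponents use the recent bound $9/4$ on the exponent of matrix multiplication.

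**Key words:** *linear complementarity problem, Z-matrix, sparsest solution, bit complexity, iterative refinement*

**Mathematics Subject Classification:** *90C33, 65Y20, 68W20*

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the linear complementarity problem LCP$(A,\mathbf q)$ asks for a vector $\mathbf x$ with

$$\mathbf x\ge \mathbf 0,\qquad A\mathbf x+\mathbf q\ge \mathbf 0,\qquad \mathbf x^\top(A\mathbf x+\mathbf q)=0 .$$

A vector satisfying the two inequalities is *feasible*. Sparse solutions of this problem have been studied in [8, 14], among other works. If $A$ is a Z-matrix, that is, its off-diagonal entries are non-positive, then a nonempty feasible set has a least element $\mathbf x^*$, and this element is the sparsest solution [9]. We write $\mu$ for its number of non-zero entries.

The classical ways to compute $\mathbf x^*$ are linear programming [15] and the pivoting method of Chandrasekaran [6]. Li, Huang and Dai [14, Theorem 3.11 and Remark 3.14] proved that $\mu$ elimination steps suffice and gave the bound $O(\mu^3)$. This counts the arithmetic operations on the rows of the support. Updating the other rows brings the count to $O(n\mu^2)$. For symmetric M-matrices and graph Laplacians there are also fast approximate methods [7, 16, 19].

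Sparsity is an exact property, so the cost of exact computation matters. For integer data of $L$ bits, elimination works with numbers of $O(\mu L)$ bits and takes $\widetilde O(n\mu^3L)$ bit operations. Lazy updating of inverses [18] saves arithmetic operations but does not shorten the numbers. The best bit bound known to us comes from applying the integer solver of Birmpilis, Labahn and Storjohann [4] after every pivot. It is $\widetilde O(n\mu^{\omega}L)$, where $\omega$ is an exponent of matrix multiplication, and every $\omega>9/4$ is now admissible [13, 17]. No method that writes down all the iterates can be subcubic, since they may have $\Omega(\mu^3L)$ bits in total (Example 5.3).

We prove the following for every feasible LCP with an integer Z-matrix and an integer vector $\mathbf q$.

(i) A Las Vegas method computes $\mathbf x^*$ exactly in $\widetilde O(n^2\mu^{(3\omega-3)/4}L^{5/4})$ expected bit operations. This is subcubic in $n$ whenever $\omega<7/3$.

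(ii) A deterministic method computes $\mathbf x^*$ exactly in $\widetilde O((n\mu^2+n^{1/2}\mu^{(\omega+3)/2})L)$ bit operations. For $n\ge\mu^{\omega-1}$ this is $\widetilde O(n\mu^2L)$, the *arithmetic* count of elimination multiplied by the input length $L$.

For $\mu=\Theta(n)$ and polylogarithmic $L$, the bounds compare as follows.

| Method | Bit operations |
|---|---|
| Elimination [6, 14] | $\widetilde O(n^{4})$ |
| Pivoting with the solver of [4] | $\widetilde O(n^{3.251})$ |
| Theorem 5.2 (ii), deterministic | $\widetilde O(n^{3.126})$ |
| Theorem 5.2 (i), Las Vegas | $\widetilde O(n^{2.938})$ |

The main observation is that pivoting contracts the residual in a weighted norm determined by the unknown support. The method never computes this norm, but the norm limits how often an exact solve is needed. Between exact solves, entrywise approximations of a Schur complement are enough.

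Several tools come from earlier work. Cutting long paths at random vertices is familiar from shortest path algorithms [20]. Ghadiri and Yang [10] used it for entrywise inversion of diagonally dominant matrices, and theirs is the work closest to Section 3. We also use subtraction-free elimination [12], the recursive closure algorithm [1], the logarithmic method [3], and iterative refinement in the spirit of [11]. Lemma 3.1 extends a perturbation bound of the type proved in [2].

Section 2 fixes notation and collects known results. Section 3 approximates the Schur complement in factored form. Section 4 describes the method, Section 5 bounds its cost, and Section 6 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $A_{IJ}$ for the submatrix with rows $I$ and columns $J$. The all-ones vector is $\mathbf 1$, and $\mathbf z^\pm$ are the positive and negative parts of $\mathbf z$. Inequalities and absolute values are entrywise.

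Throughout, $A$ is a Z-matrix, the problem is feasible, and $\mathbf q\not\ge\mathbf 0$. The data are integers of absolute value below $2^L$, where $L\ge\max\{2,\log_2 n\}$ is given. We divide $A$ and $\mathbf q$ by $2^L$ and write

$$A=I-P .$$

Then every entry of $P$ is a multiple of $2^{-L}$ in $[0,2)$.

We count bit operations on a random access machine, and $\widetilde O$ hides powers of $\log(nL)$. We fix $\omega\in(2,3)$ such that two $k\times k$ matrices of $b$-bit integers can be multiplied in $\widetilde O(k^\omega b)$ bit operations. The exponent of matrix multiplication is the same over $\mathbb Q$ and $\mathbb C$ [5], so any $\omega\in(9/4,3)$ qualifies by [13, 17].

For nonnegative matrices, $\widetilde X\approx_\delta X$ means $e^{-\delta}X\le\widetilde X\le e^{\delta}X$. We call $\delta$ the *error*. Errors add under products and do not increase under sums. A product of a bounded number of nonnegative matrices, evaluated in floating point with $O(\log(n/\delta))$-bit mantissas, gains at most $\delta$ in error from rounding. All floating-point exponents below have $O(\log(nL))$ bits, and a long mantissa can be read to any shorter length.

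**Theorem 2.1** ([9]). *The feasible set has a least element $\mathbf x^*$, and $\mathbf x^*$ solves LCP$(A,\mathbf q)$.*

**Theorem 2.2** ([4]). *A nonsingular $k\times k$ linear system with $O(L)$-bit integer data can be solved exactly and deterministically in $\widetilde O(k^\omega L)$ bit operations.*

**Theorem 2.3** ([10, Theorem 1.1]). *Let $M$ be a $k\times k$ Z-matrix with all row sums equal to $1$, specified by its off-diagonal entries as $s$-bit floating-point numbers. A matrix $\widetilde G\approx_{2^{-s}}M^{-1}$ can be computed deterministically in $\widetilde O(k^3s)$ bit operations.*

Let $S$ be the support of $\mathbf x^*$. When $A_{TT}$ is nonsingular, let $\mathbf x(T)$ equal $-A_{TT}^{-1}\mathbf q_T$ on $T$ and zero elsewhere, and let $\mathbf w(T)=A\mathbf x(T)+\mathbf q$. A set is *admissible* if it is reached from $\emptyset$ by steps $T\mapsto T\cup\{f\}$ with $w_f(T)<0$. The next facts are standard for the methods of [6, 14].

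**Lemma 2.4.**

(i) *For $J\subseteq S$ we have $\rho(P_{JJ})<1$ and $2^{-|J|L}\le\det A_{JJ}\le1$, and the entries of $A_{JJ}^{-1}$ lie in $[0,2^{2|J|L}]$. Also $x_j^*\ge2^{-\mu L}$ for $j\in S$.*

(ii) *If $T\subseteq S$, then $\mathbf x(T)\le\mathbf x^*$, and $w_f(T)<0$ implies $f\in S\setminus T$.*

(iii) *If $T$ is admissible, then $T\subseteq S$ and $\mathbf x(T)\ge\mathbf 0$.*

(iv) *If $\mathbf x(T)\ge\mathbf 0$, $\mathbf w(T)\ge\mathbf 0$ and $A_{TT}^{-1}\mathbf 1>\mathbf 0$, then $\mathbf x(T)=\mathbf x^*$.*

*Proof.* (i) Suppose $\rho(P_{SS})\ge1$. A Perron vector of $P_{SS}$, extended by zeros, is a non-zero $\mathbf v\ge\mathbf 0$ with $A\mathbf v\le\mathbf 0$. Then $\mathbf x^*-\varepsilon\mathbf v$ is feasible for small $\varepsilon>0$, a contradiction. Hence $A_{JJ}^{-1}=\sum_{t\ge0}P_{JJ}^t\ge I$ for $J\subseteq S$.

Adding an index to $J$ divides the determinant by a diagonal entry of the new inverse, so $0<\det A_{JJ}\le1$. The other bounds follow from the integrality of $2^LA$ and $2^L\mathbf q$, Cramer's rule and Hadamard's inequality.

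(ii) We have $A_{TT}(\mathbf x^*-\mathbf x(T))_T=P_{T,S\setminus T}\mathbf x^*_{S\setminus T}\ge\mathbf 0$, so $\mathbf x(T)\le\mathbf x^*$. For $f\notin S$ this gives $w_f(T)\ge(A\mathbf x^*+\mathbf q)_f\ge0$. Also $\mathbf w(T)$ vanishes on $T$.

(iii) Use (ii) and induction. On $T'=T\cup\{f\}$, the vector $\mathbf x(T')-\mathbf x(T)$ is $-w_f(T)$ times a column of $A_{T'T'}^{-1}$.

(iv) The last condition makes $A_{TT}$ a nonsingular M-matrix, so $A_{TT}^{-1}\ge0$. A feasible $\mathbf y$ satisfies $A_{TT}\mathbf y_T\ge-\mathbf q_T$, and hence $\mathbf y\ge\mathbf x(T)$. ∎

A *walk* $\gamma=(i_0,\dots,i_t)$ has length $|\gamma|=t$, weight $\operatorname{wt}(\gamma)=\prod_{s=1}^t P_{i_{s-1}i_s}$ and interior $i_1,\dots,i_{t-1}$. For $Z\subseteq S$, put

$$N^Z:=P+P_{\cdot Z}A_{ZZ}^{-1}P_{Z\cdot}.$$

Its entry $(i,j)$ is the total weight of the walks of positive length from $i$ to $j$ with interior in $Z$. For disjoint $Z,J\subseteq S$, the Schur complement formula reads

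$$\big(A_{Z\cup J,Z\cup J}^{-1}\big)_{JJ}=(I-N^Z_{JJ})^{-1}.\tag{2.1}$$

## 3 A Factored Approximation of the Schur Complement

This section approximates $N^T$ entrywise. There are two obstacles: its entries can range over $2^{\pm\Theta(|T|L)}$, and $A_{TT}$ can be exponentially close to singular.

We begin with the second obstacle. Let $Q\ge0$ be a $k\times k$ matrix with $\rho(Q)<1$, and put $G=(I-Q)^{-1}$. Let $G^{(i)}_{jc}$ be the total $Q$-weight of the walks from $j$ to $c$ that avoid $i$. Splitting walks at their first and last visits to $i$ gives

$$G_{jc}=G^{(i)}_{jc}+\frac{G_{ji}G_{ic}}{G_{ii}},\qquad \frac{G_{ic}}{G_{ii}}=\sum_{j\ne i}Q_{ij}G^{(i)}_{jc}\quad(c\ne i).\tag{3.1}$$

**Lemma 3.1.** *Let $\mathbf v=G\mathbf 1$ and $0<\varepsilon\le1/(100k)$. Suppose that $\widetilde Q\ge0$ satisfies*

$$\sum_{j\ne i}|\widetilde Q_{ij}-Q_{ij}|\,G^{(i)}_{jc}\le\varepsilon\,\frac{G_{ic}}{G_{ii}}\qquad\text{for all }c\ne i.\tag{3.2}$$

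*Given $\widetilde Q$ and $\mathbf v$, we can compute $\widehat G\approx_{O(k\varepsilon)}G$ in $\widetilde O(k^3\log(1/\varepsilon))$ bit operations, besides rounding the input. Condition (3.2) holds in particular if $|\widetilde Q-Q|\le\varepsilon Q$.*

*Proof.* The last assertion follows from (3.1). Round the products $\widetilde Q_{ij}v_j$ to relative accuracy $\varepsilon$. This amounts to changing $\widetilde Q$, and by (3.1) the changed matrix satisfies (3.2) with $\varepsilon'=3\varepsilon$.

Let $\widetilde M$ have off-diagonal entries $-\widetilde Q_{ij}$, with its diagonal determined by $\widetilde M\mathbf v=\mathbf 1$. It is a nonsingular M-matrix, and we put $\widetilde G=\widetilde M^{-1}\ge0$. Theorem 2.3, applied to $\widetilde M\operatorname{diag}(\mathbf v)$, yields $\widehat G\approx_{O(\varepsilon)}\widetilde G$. It remains to compare $\widetilde G$ with $G$.

Put $M=I-Q$, $\Delta=\widetilde Q-Q$, $E_{ic}=G_{ic}/G_{ii}$ and $v^{(i)}_j=\sum_cG^{(i)}_{jc}$. Since $(\widetilde M-M)\mathbf v=\mathbf 0$,

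$$[(\widetilde M-M)G]_{ic}=\sum_{j\ne i}\Delta_{ij}\Big(\frac{v_j}{v_i}G_{ic}-G_{jc}\Big)=\sum_{j\ne i}\Delta_{ij}\Big(\frac{v^{(i)}_j}{v_i}G_{ic}-G^{(i)}_{jc}\Big).$$

The second equality uses the first identity in (3.1) and its sum over $c$. Summing (3.2) over $c$ gives $\sum_{j\ne i}|\Delta_{ij}|v_j^{(i)}\le\varepsilon'v_i/G_{ii}$. Therefore $|(\widetilde M-M)G|\le2\varepsilon'E$, and

$$|G-\widetilde G|=|\widetilde G(\widetilde M-M)G|\le2\varepsilon'\widetilde GE .$$

By (3.1), $GE\le kG$ and $E^2\le kE$. Hence $\widetilde GE\le kG+2\varepsilon'k\,\widetilde GE$, which gives $\widetilde GE\le2kG$. Thus $|G-\widetilde G|\le4\varepsilon'kG$. ∎

For the first obstacle, fix an integer $\ell\ge2$. Call a walk *short* if its interior has at most $\ell$ distinct vertices. A short walk may have any length, and all its subwalks are short. Let $W^Z$ be the part of $N^Z$ contributed by short walks.

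**Lemma 3.2.** *Let $B\subseteq S$, $|B|\le m\le n$ and $0<\varepsilon\le1/2$. A matrix $\widetilde R$ with*

$$(1-\varepsilon)W^B\le\widetilde R\le N^B$$

*can be computed in $\widetilde O(n^2m^{\omega-2}(\ell L+\log(1/\varepsilon)))$ bit operations.*

*Proof.* Put $\Lambda=2^{10\ell L}$. Fix endpoints $i,j$ and a set $J\subseteq B$ with $|J|\le\ell$. The sum of $|\gamma|\operatorname{wt}(\gamma)$ over the walks of positive length with interior in $J$ is

$$P_{ij}+P_{iJ}(A_{JJ}^{-2}+A_{JJ}^{-1})P_{Jj}\le2^{8\ell L}$$

by Lemma 2.4 (i). There are at most $2^{2\ell L}$ such sets $J$. So, over the short walks from $i$ to $j$ with interior in $B$,

$$\sum_\gamma|\gamma|\operatorname{wt}(\gamma)\le\Lambda.\tag{3.3}$$

If $Z\subseteq B$ and $W^Z_{ij}>0$, erasing loops gives a contributing walk of length at most $\ell+1$ and weight at least $1/\Lambda$.

Let $b$ be the least integer with $\beta:=2^{1-b}\Lambda\le\varepsilon/(4n\Lambda^2)$, so that $b=O(\ell L+\log(1/\varepsilon))$. Define the truncation

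$$\tau(y)=\min\{2^{-b}\lfloor2^by\rfloor,\ \Lambda\}.$$

Let $W^Z_t$ be $W^Z$ with each weight multiplied by $(1-\beta)^{t|\gamma|}$. Call a matrix $X$, indexed by a set $V$, *$(Z,t)$-good* if $W^Z_t\le X\le N^Z$ on $V\times V$. A $(Z,t)$-good matrix is also $(Z,t+1)$-good, and $P$ is $(\emptyset,0)$-good. For $t\le4n$ and $Z\subseteq B$ we have three rules.

(a) *If $X$ is $(Z,t)$-good, then $\tau(X)$ is $(Z,t+1)$-good.* Each non-zero entry $y$ of $W^Z_t$ lies in $[1/(2\Lambda),\Lambda]$, so $\tau(y)\ge(1-\beta)y$. The claim follows because $\tau$ is monotone, $\tau(y)\le y$, and all walks counted have positive length.

(b) *Let $X$ be $(Z,t)$-good on $V$. Let $J\subseteq(V\cap B)\setminus Z$, and let $D$ be $(Z\cup J,t)$-good on $J$. Then $X+X_{VJ}(I+D)X_{JV}$ is $(Z\cup J,t)$-good on $V$.* To see this, split each walk at its first and last interior visits to $J$. The pieces of a short walk are short.

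(c) *If the scalar $x$ is $(Z,t)$-good on $\{i\}$, where $i\in B\setminus Z$, then $x/(1-x)$ is $(Z\cup\{i\},t)$-good.* Here $x\le N^Z_{ii}<1$, and we split each walk at all its visits to $i$.

These rules define a recursion. Its input is a $(Z,\cdot)$-good matrix on $V\subseteq B\setminus Z$, and its output is a $(Z\cup V,\cdot)$-good matrix on $V$. If $|V|=1$, apply (c) and truncate. Otherwise split $V$ into halves. For each half $J$ in turn, obtain $D$ by a recursive call on the current $J\times J$ block, apply (b), and truncate.

Run the recursion on $P_{BB}$. Then apply (b) once more with $X=P$, $V=[n]$ and $J=B$, and truncate. At most $4n$ truncations occur, so the result $\widetilde R$ is $(B,4n)$-good. By (3.3), each non-zero entry of $W^B$ exceeds the corresponding entry of $W^B_{4n}$ by at most $4n\beta\Lambda\le\varepsilon/\Lambda$. This is at most $\varepsilon$ times the entry.

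All numbers have $O(b)$ bits. The recursion costs $\widetilde O(m^\omega b)$, and the last step costs $\widetilde O(n^2m^{\omega-2}b)$. ∎

Removing a random set of indices makes the walks that are not short negligible.

**Theorem 3.3.** *Let $T\subseteq S$, $U=[n]\setminus T$, $1\le r\le|T|\le m\le n$ and $0<\delta\le1/2$. In*

$$\widetilde O\big((n^2m^{\omega-1}L/r+r^3)\log(1/\delta)\big)$$

*bit operations we can compute a set $H\subseteq T$ of size $r$ and nonnegative floating-point matrices $\widetilde R,\widehat G$ such that, with probability at least $1-1/(4n)$,*

$$\widetilde N:=\widetilde R_{UU}+\widetilde R_{UH}\widehat G\widetilde R_{HU}\ \approx_\delta\ N^T_{UU}.\tag{3.4}$$

*Proof.* Let $\varepsilon=\delta/(Cr)$ for a large absolute constant $C$, and let $\ell=\lceil(m/r)\ln(8n^3/\varepsilon)\rceil$. Choose $H$ uniformly among the $r$-subsets of $T$, and put $B=T\setminus H$.

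Say that a walk with interior in $T$ has a *bad start* if it is not short and its first $\ell$ distinct interior vertices avoid $H$. Define a *bad end* by reading the walk backwards. For a fixed walk, each event has probability at most $e^{-\ell r/m}$.

Consider the following families of walks, none of which depends on $H$.

1. For distinct $i,c\in T$, the walks in $T$ from $i$ to $c$ that never return to $i$.
2. For $i,j\in U$, the walks of positive length from $i$ to $j$ with interior in $T$.

Apply Markov's inequality to bad starts in all these families and to bad ends in those of the second kind. There are at most $2n^2$ events. With probability at least $1-2n^2e^{-\ell r/m}/\varepsilon\ge1-1/(4n)$, each set of bad walks carries at most an $\varepsilon$ fraction of the weight of its family. Assume that this holds.

Compute $\widetilde R$ by Lemma 3.2 and round it down to floating point, so that

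$$(1-2\varepsilon)W^B\le\widetilde R\le N^B .$$

Put $Q=N^B_{HH}$. By (2.1), $G=(I-Q)^{-1}$ equals $(A_{TT}^{-1})_{HH}$. Thus one exact solve with $A_{TT}$, whose right-hand side is the indicator vector of $H$, gives $\mathbf v=G\mathbf 1$.

For distinct $i,c\in H$, the family of the first kind has weight $G_{ic}/G_{ii}$. The sum

$$\sum_{j\in H\setminus\{i\}}(N^B-W^B)_{ij}G^{(i)}_{jc}$$

counts only walks of that family with a bad start. Hence $\widetilde Q=\widetilde R_{HH}$ satisfies (3.2) with $3\varepsilon$, and Lemma 3.1 gives $\widehat G\approx_{O(r\varepsilon)}G$.

Splitting walks at their first and last visits to $H$ gives

$$N^T_{UU}=N^B_{UU}+N^B_{UH}\,G\,N^B_{HU}.$$

Replacing $N^B$ by $W^B$ on the right omits only walks with a bad start or a bad end. These carry at most a $2\varepsilon$ fraction of each entry. So (3.4) holds for $C$ large enough. The cost follows from Theorem 2.2 and Lemmas 3.1 and 3.2. ∎

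The matrix $\widetilde N$ is never formed. It is used only through its factors.

## 4 An Iterative Method with Inexact Residuals

For $T\subseteq S$, define a linear map $\Pi_T$ by

$$\Pi_T\mathbf z=\mathbf z-A_{\cdot T}A_{TT}^{-1}\mathbf z_T .$$

It projects along the columns $A_{\cdot T}$ onto the vectors that vanish on $T$. Its matrix is nonnegative, $\Pi_T\mathbf q=\mathbf w(T)$, and $\Pi_T\Pi_{T'}=\Pi_T$ for $T'\subseteq T$.

For the analysis only, let $\mathbf u_S=A_{SS}^{-\top}\mathbf 1$ and let $\mathbf u$ vanish outside $S$. Define the seminorm and potential

$$\|\mathbf z\|_u=\sum_iu_i|z_i|,\qquad \nu(T)=\|\mathbf w(T)\|_u .$$

**Lemma 4.1.** *Let $T\subseteq S$.*

(i) *$\|\Pi_T\mathbf z\|_u\le\|\mathbf z\|_u$ for all $\mathbf z$. In particular, $\nu$ does not increase as $T$ grows.*

(ii) *$\nu(T)\le2\|\mathbf w(T)^-\|_u$.*

(iii) *If $T\ne S$, then $2^{-\mu L}\le\nu(T)\le2^{4\mu L}$.*

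*Proof.* Since $\mathbf u^\top A_{\cdot T}=\mathbf 1^\top$, every $\mathbf z\ge\mathbf 0$ satisfies

$$\mathbf u^\top\Pi_T\mathbf z=\mathbf u^\top\mathbf z-\mathbf 1^\top A_{TT}^{-1}\mathbf z_T\le\mathbf u^\top\mathbf z .$$

Together with $|\Pi_T\mathbf z|\le\Pi_T|\mathbf z|$, this proves (i).

Complementarity gives $\mathbf u^\top(A\mathbf x^*+\mathbf q)=0$. By Lemma 2.4 (ii),

$$\mathbf u^\top\mathbf w(T)=-\mathbf 1^\top(\mathbf x^*-\mathbf x(T))\le0,$$

which proves (ii). If $j\in S\setminus T$, the same identity gives $\nu(T)\ge x_j^*\ge2^{-\mu L}$. Finally, $\nu(T)\le\|\mathbf q\|_u\le2^{4\mu L}$ by (i) and Lemma 2.4 (i). ∎

The method has integer parameters $m,r,p$ with

$$\mu\le m\le n,\qquad1\le r\le m,\qquad p\in\{L,2L,4L,\dots\},\qquad p\le rL.\tag{4.1}$$

It enlarges an admissible set $T$ in *phases* of at most $r$ additions. Let $T_0$ be the set at the start of the current phase, and put

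$$K=T\setminus T_0,\qquad N=N^{T_0},\qquad G_K=(I-N_{KK})^{-1}.$$

Set $\delta_1=2^{-p-10}$, $\delta_0=2^{-p}\delta_1$ and $\delta_*=\delta_0(C_0n)^{-1-\log_2n}$, where $C_0$ is a large absolute constant. Note that $\log(1/\delta_*)=\widetilde O(p)$.

In the first phase, $N=P$ is known exactly. At the start of each later phase we apply Theorem 3.3 to $T_0$ with error $\delta_*/2$. In the rest of this section we assume that these applications succeed.

**Lemma 4.2.** *We can maintain $\widehat G_K\approx_{\delta_1}G_K$ through all phases in $\widetilde O(mr^2p+m^{\omega+1}L^2/p)$ bit operations in total.*

*Proof.* We store $N_{KK}$ with error $\delta_*$. By (3.4), a new row and column cost $O(r^2)$ floating-point operations. We also store a bound $\delta\in[\delta_0,\delta_1]$ for the error of $\widehat G_K$, with $\delta=\delta_0$ at the start of a phase.

Let $K=K'\cup J$ be a disjoint union, and put

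$$Q=N_{JJ}+N_{JK'}G_{K'}N_{K'J},\qquad F=(I-Q)^{-1}.$$

Block inversion gives

$$G_K=\begin{pmatrix}G_{K'}+G_{K'}N_{K'J}FN_{JK'}G_{K'}&G_{K'}N_{K'J}F\\ FN_{JK'}G_{K'}&F\end{pmatrix}.\tag{4.2}$$

Only the computation of $F$ involves subtraction.

*Ordinary update.* When $f$ is added, use (4.2) with $J=\{f\}$. The pivot $d=1-Q\in(0,1]$ is the ratio of the new value of $\det A_{TT}$ to the old one. We compute $Q$ with error $4\delta$, so the computed pivot $\tilde d\le1$ satisfies $|\tilde d-d|\le6\delta$.

Accept the update if $\tilde d\ge12\delta/\delta_1$. Then $\tilde d\approx_{7\delta/\tilde d}d$, and (4.2) has error at most $12\delta/\tilde d\le\delta_1$. This number is the new $\delta$, and it is at most $24/d$ times the old one.

If the update is rejected, then $d<18\delta/\delta_1$, so $24\delta/d>\delta_1$. In that case we perform a reset.

*Reset.* Number the resets of the phase $1,2,\dots$, and keep the pair $(K,\widehat G_K)$ produced by each. Reset $0$ is the start of the phase.

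At reset $i$, let $i'$ be $i$ with its lowest non-zero binary digit cleared. Let $K'$ be the set kept at reset $i'$, and put $J=K\setminus K'$, which contains $f$. By (2.1), $F=(A_{TT}^{-1})_{JJ}$, so one exact solve gives $F\mathbf 1$. Compute $Q$ from the kept approximation of $G_{K'}$, approximate $F$ by Lemma 3.1, and evaluate (4.2).

These operations multiply the error by $O(r)$. The chain $i,i',\dots$ reaches $0$ in at most $1+\log_2r$ steps. By the choice of $\delta_*$, the resulting error is at most $\delta_0$, and we set $\delta=\delta_0$.

*Cost.* Each ordinary update costs $\widetilde O(r^2p)$. Apart from its exact solve, a reset costs $\widetilde O(r^2|J|p)$. Each index belongs to $J$ in at most $1+\log_2r$ resets. These costs sum to $\widetilde O(mr^2p)$.

Take the additions after one reset, up to and including the addition that causes the next. The product of their factors $24/d$ exceeds $\delta_1/\delta_0=2^p$. Over the whole run, the product of the pivots is $\det A_{TT}\ge2^{-\mu L}$. Hence there are at most $\mu(L+5)/p$ resets. Each needs one exact solve, of cost $\widetilde O(m^\omega L)$. ∎

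**Procedure 1:** $\operatorname{Apply}(\mathbf z,s)$, for $\mathbf z_{T_0}=\mathbf 0$ and $L\le s\le p+4$. For $i\notin T$,

$$(\Pi_T\mathbf z)_i=z_i+N_{iK}G_K\mathbf z_K .$$

Evaluate this formula separately for $\mathbf z^+$ and $\mathbf z^-$, using $\widehat G_K$, the factors of $\widetilde N$ and $O(s)$-bit mantissas. This gives vectors $\mathbf y_\pm\approx_{2^{-s-3}}\Pi_T\mathbf z^\pm$. Return

$$\widehat{\mathbf z}=\mathbf y_+-\mathbf y_-+2^{-s-1}(\mathbf y_++\mathbf y_-),$$

computed to within $2^{-s-3}(\mathbf y_++\mathbf y_-)$.

The procedure costs $\widetilde O(nrs)$ bit operations. Its output vanishes on $T$ and satisfies

$$\Pi_T\mathbf z\le\widehat{\mathbf z}\le\Pi_T\mathbf z+2^{-s}\Pi_T|\mathbf z|.\tag{4.3}$$

**Procedure 2:** $\operatorname{Search}(\mathbf z,g)$, for $\mathbf z\ge\mathbf w(T)$, $\mathbf z_T=\mathbf 0$ and $g\in\{L,2L,4L,\dots,p\}$.

- If $g=L$, repeat the following. Compute $\widehat{\mathbf z}=\operatorname{Apply}(\mathbf z,g+4)$. If $\widehat{\mathbf z}\ge\mathbf 0$, return. Otherwise add to $T$ an index $f$ with $\widehat z_f<0$, and update $\widehat G_K$.
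- If $g>L$, call $\operatorname{Search}(\mathbf z,g/2)$, compute $\widehat{\mathbf z}=\operatorname{Apply}(\mathbf z,g+4)$, and call $\operatorname{Search}(\widehat{\mathbf z},g/2)$.

If an index is to be added when $|K|=r$, it is not added and all active calls are *interrupted*.

**Lemma 4.3.** *Procedure 2 keeps $T$ admissible. Let $\nu=\nu(T)$ and $\eta=\|\mathbf z-\mathbf w(T)\|_u$ at the start of a call. If the call ends without interruption at the set $T^+$, then*

$$\nu(T^+)\le4(1-2^{-g})\,\eta+2^{-g-1}\nu.\tag{4.4}$$

*Proof.* Let $T'$ be the current set at any moment during the call. Then $\Pi_{T'}\mathbf z\ge\Pi_{T'}\mathbf w(T)=\mathbf w(T')$. By (4.3) and Lemma 4.1 (i), the vector $\widehat{\mathbf z}=\operatorname{Apply}(\mathbf z,g+4)$ satisfies

$$\widehat{\mathbf z}\ge\mathbf w(T'),\qquad\|\widehat{\mathbf z}-\mathbf w(T')\|_u\le\eta+2^{-g-4}(\nu+\eta).\tag{4.5}$$

So each added index has $w_f(T')<0$, and the recursive calls have valid arguments.

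Let $g=L$. At the return, $\widehat{\mathbf z}\ge\mathbf 0$, and hence $\mathbf w(T^+)^-\le\widehat{\mathbf z}-\mathbf w(T^+)$. Lemma 4.1 (ii) and (4.5) give $\nu(T^+)\le2\eta+2^{-g-3}(\nu+\eta)$. This implies (4.4), since $L\ge2$.

Now let $g=2h>L$, and put $c=4(1-2^{-h})$. Applying the induction hypothesis to both recursive calls and using (4.5),

$$\nu(T^+)\le c\big(\eta+2^{-g-4}(\nu+\eta)\big)+2^{-h-1}\big(c\eta+2^{-h-1}\nu\big).$$

The coefficient of $\eta$ is at most $c(1+2^{-h})=4(1-2^{-g})$. The coefficient of $\nu$ is at most $2^{-g-2}+2^{-g-2}=2^{-g-1}$. ∎

**Algorithm 4.4.** (Pivoting with inexact residuals)

(S0) Set $T=T_0=\emptyset$.

(S1) Compute $\mathbf x(T)$ and $\mathbf w(T)$ exactly. If $\mathbf w(T)\ge\mathbf 0$, check the conditions of Lemma 2.4 (iv), output $\mathbf x(T)$ if they hold, and stop.

(S2) Round $\mathbf w(T)$ upward to a floating-point vector $\mathbf z$ with $\mathbf z-\mathbf w(T)\le2^{-p-3}|\mathbf w(T)|$. Call $\operatorname{Search}(\mathbf z,p)$.

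(S3) If the call was interrupted, start a new phase with $T_0=T$. Go to (S1).

## 5 Bit Complexity

**Theorem 5.1.** *Under (4.1), with probability at least $3/4$, Algorithm 4.4 outputs $\mathbf x^*$ within*

$$\widetilde O\Big(\frac{n^2m^\omega pL}{r^2}+mr^2p+nmrL+\frac{nm^\omega L^2}{p}\Big)\tag{5.1}$$

*bit operations. If $r=m$, the algorithm is deterministic, always succeeds, and the first term can be omitted.*

*Proof.* Theorem 3.3 is applied at most $m/r\le n$ times, each time with fresh random choices. So all applications succeed with probability at least $3/4$. Their total cost is covered by the first two terms of (5.1). If $r=m$, there is no interruption and no application.

Assume success. The set $T$ stays admissible by Lemma 4.3. By Lemma 2.4, the check in (S1) passes as soon as $\mathbf w(T)\ge\mathbf 0$.

In (S2) we have $T\ne S$ and $\eta\le2^{-p-3}\nu(T)$. By (4.4), an uninterrupted call multiplies $\nu(T)$ by at most $2^{-p}$. By Lemma 4.1, there are at most $5\mu L/p+1$ such calls. At most $m/r\le mL/p$ calls are interrupted. Hence (S1) and (S2) are executed $O(mL/p)$ times.

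In (S1), Theorem 2.2 gives $\mathbf x(T)$ with a common denominator and numerators of $O(mL)$ bits. Cut each numerator into $O(m)$ pieces of $L$ bits. Then $\mathbf w(T)$ is obtained from one product of an $n\times m$ matrix and an $m\times O(m)$ matrix. So (S1) costs $\widetilde O(nm^{\omega-1}L)$, which gives the last term of (5.1).

One execution of (S2) makes at most $p/g$ calls of Search with parameter $g$, for each $g$. Each call uses Apply once, except that a call with $g=L$ uses it once more for each added index. The total cost of Apply is therefore

$$\widetilde O\big((mL/p)\,nrp+m\,nrL\big)=\widetilde O(nmrL).$$

The cost in Lemma 4.2 is covered by the second and fourth terms. ∎

**Theorem 5.2.** *Let LCP$(A,\mathbf q)$ be feasible, where $A$ is a Z-matrix and the data are integers of absolute value below $2^L$, with $L\ge\max\{2,\log_2n\}$. Suppose that its sparsest solution $\mathbf x^*$ has $\mu\ge1$ non-zero entries. Without knowing $\mu$, one can compute $\mathbf x^*$ exactly*

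(i) *by a Las Vegas algorithm, in $\widetilde O\big(n^2\mu^{(3\omega-3)/4}L^{5/4}\big)$ expected bit operations;*

(ii) *by a deterministic algorithm, in $\widetilde O\big((n\mu^2+n^{1/2}\mu^{(\omega+3)/2})L\big)$ bit operations.*

*Proof.* First suppose that a bound $m$ with $\mu\le m\le n$ is known. Below, $p$ is always rounded down to the form $2^jL$.

For (ii), take

$$r=m,\qquad p=L\min\{m,\ (nm^{\omega-3})^{1/2}\}.$$

These satisfy (4.1), and the last three terms of (5.1) sum to

$$\widetilde O\big((nm^2+n^{1/2}m^{(\omega+3)/2})L\big).\tag{5.2}$$

For (i), put $\Phi(m)=n^2m^{(3\omega-3)/4}L^{5/4}$. If $L>m^{3-\omega}$, use the parameters above. Then (5.2) is $\widetilde O(n^2m^{\omega/2}L)$, and $n^2m^{\omega/2}L\le\Phi(m)$. If $L\le m^{3-\omega}$, take

$$r=\lceil m^{(\omega+1)/4}L^{1/4}\rceil,\qquad p=m^{(\omega-1)/4}L^{3/4}.$$

Then $r\le m$ and $L\le p\le rL$. Up to constants, the four terms of (5.1) are

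$$\Phi(m),\qquad m^{(3\omega+5)/4}L^{5/4},\qquad nm^{(\omega+5)/4}L^{5/4},\qquad nm^{(3\omega+1)/4}L^{5/4}.$$

Each is at most $\Phi(m)$, because $m\le n$ and $\omega>2$.

When $\mu$ is unknown, try $m=\min\{2^j,n\}$ for $j=0,1,2,\dots$. Abandon a trial if it exceeds its time bound, tries to make $|T|>m$, meets an undefined operation, or fails the final check. Every output is correct by Lemma 2.4 (iv).

In case (ii), the first trial with $m\ge\mu$ succeeds, and the costs form a geometric sum. In case (i), each trial with $m\ge\mu$ fails with probability at most $1/4$, while doubling $m$ multiplies $\Phi(m)$ by less than $2^{3/2}$. The expected cost is therefore $\widetilde O(\Phi(\mu))$. ∎

Taking $\omega=2.2505$ gives the exponents in the abstract and in the table. The following example shows that the subcubic bound depends on skipping most exact iterates.

**Example 5.3.** Let $n\ge8$ and $L=\lceil\log_2n\rceil$. Before division by $2^L$, let $A$ be tridiagonal with diagonal entries $a=2^L-1$ and adjacent entries $-1$, and let $\mathbf q=(-1,0,\dots,0)^\top$. Then $\mu=n$, and the methods of [6, 14] visit $T=[1],[2],\dots,[n]$.

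For $T=[t]$, the iterate satisfies $ax_j=x_{j-1}+x_{j+1}$, with $x_0=1$ and $x_{t+1}=0$. Downward induction gives $0<x_j\le x_{j-1}/(a-1)$, so $x_j\le2^{-j(L-1)}$. Thus $x_j$ has a denominator of at least $j(L-1)$ bits. Written as fractions, the iterates occupy $\Omega(n^3L)$ bits in total.

## 6 Conclusions

For every feasible LCP with a Z-matrix and integer data of polylogarithmic length, the exact sparsest solution can be found in $\widetilde O(n^{2.938})$ expected bit operations. The deterministic variant has the smaller bound when $n$ is much larger than $\mu$.

These are asymptotic bounds in the bit model. They depend on fast matrix multiplication, and we claim neither practical speed nor a better strongly polynomial operation count. We leave open whether the subcubic bound can be made deterministic or linear in $L$. We also do not know whether a bound $\widetilde O(n\mu^{2-c}L)$ with $c>0$ holds for all $n\ge\mu$.
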